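\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\cnp}{\textbf{NP}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}~}

\title{Exemplars in $d$ Euclidean Dimensions:\\
An $O(d^2)$-Approximation and Nearly Matching Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering can be explained by exemplars, which are data points
chosen so that every instance lies within distance $\epsilon$ of one
of them. For $n$ points in Euclidean space $\R^d$, the greedy algorithm
approximates the minimum number of exemplars within a factor of
$O(\log n)$, while the known approximation schemes take time doubly
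exponential in $d$. We determine, up to a factor of $O(\log d)$ and
under a standard complexity assumption, the best ratio in terms of $d$
that is attainable in time polynomial in both $n$ and $d$. A randomized
algorithm achieves $O(d^2)$. No ratio $o(d^2/\log d)$ is possible unless
\cnp{} has randomized quasi-polynomial time algorithms. Under the
Exponential Time Hypothesis, the lower bound persists when the exponent
of the running time is allowed to be $2^{o(d/\log d)}$. Unconditionally,
the natural linear program has integrality gap $\Theta(d^2)$. The
approximation, hardness and gap bounds extend to radius
$(1+\delta)\epsilon$ for $\delta\le d^{-20}$, with $d^2$ replaced by
$d\min\{d,\log(1/\delta)\}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Images and text are commonly clustered after being embedded in a
Euclidean space whose coordinates mean nothing to a person. Davidson,
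Livanos, Gourru, Walker, Velcin and Ravi \cite{Davidson} proposed to
explain such a clustering by exemplars. Every instance must be within
distance $\epsilon$ of an exemplar from its own cluster, and a good
explanation uses few exemplars. Minimizing their number is the minimum
dominating set problem in a unit ball graph.

Davidson et al.\ show that this problem is \cnp-hard in the plane and
describe two ways to approximate it. The greedy set cover algorithm is
efficient, but it ignores the geometry and loses a factor of
$O(\log n)$. The shifting technique \cite{HM,Hunt} is nearly optimal,
but the exponent of its running time is exponential in the dimension
$d$. For embedded data, $d$ cannot be treated as a constant. We
therefore ask how much the geometry is worth to an algorithm whose
running time is polynomial in both $n$ and $d$.

\head{Core Idea.}
The dimension enters the problem twice. Balls in $\R^d$ have
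VC-dimension $d+1$, and a region of radius $O(\epsilon)$ can require
$2^{\Theta(d)}$ exemplars. Random sampling loses the first quantity
times the logarithm of the second, which is $O(d^2)$. Our main result
is that efficient algorithms must lose almost this entire product. The
proof packs $\Theta(d^2)$ elements of a hitting set constraint into $d$
coordinates and changes the optimum only by a known factor.

\head{Contributions.}
Let $N^*$ be the minimum number of exemplars. All distances are
Euclidean.

\begin{enumerate}
\item We show that no polynomial time algorithm approximates $N^*$
within $o(d^2/\log d)$ unless \cnp{} has quasi-polynomial time
algorithms. Under the Exponential Time Hypothesis (ETH), the same is
true for running time $L^{2^{o(d/\log d)}}$ on inputs of length $L$.
Randomized algorithms are excluded under the randomized versions of
these assumptions (Theorem~\ref{thm:hard}). In comparison, shifting
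attains any fixed ratio above $1$ in time $L^{2^{O(d\log d)}}$.

\item We give a randomized algorithm with expected polynomial running
time that uses $O(\min\{d^2,\log n\})\,N^*$ exemplars. It retains the
cluster diameter bound $2(D^*+\epsilon)$ of \cite{Davidson}, where
$D^*$ is the optimal diameter (Theorem~\ref{thm:alg}).

\item We prove that the integrality gap of the natural linear program
is $\Theta(d^2)$ (Theorems~\ref{thm:alg} and~\ref{thm:gap}).

\item We quantify what a slightly larger radius buys. If exemplars may
cover distance $(1+\delta)\epsilon$, then $d^2$ is replaced by
$d\min\{d,\log(1/\delta)\}$ in these ratios. The upper bound holds for
$0\le\delta\le1/2$, and the lower bounds hold for
$0\le\delta\le d^{-20}$.
\end{enumerate}

\head{Organization.}
Section~\ref{sec:overview} describes the arguments informally, and
Section~\ref{sec:defs} gives definitions and the known results that we
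use. The proofs are in Section~\ref{sec:results}. Related work and open
questions follow.

\section{Overview of Our Approach}\label{sec:overview}

\head{Why the Ratio Is at Most Quadratic.}
We solve the linear program for exemplar selection and sample from its
solution. An optimal solution puts weight at most $7^d$ in any ball of
radius $2\epsilon$. Oversampling by a factor of $O(d^2)$ therefore
explains all instances near a given point, except with probability
exponentially small in $d$. Failures are rare enough to be repaired by
a method that loses an exponential factor. This is the easier half of
the paper.

\head{Why It Is Nearly Quadratic.}
In the hitting set problem, we must choose few elements so as to meet
each of a given family of sets, called ranges. With ranges of size
$O(q)$, this problem is hard to approximate within $\Omega(q/\log q)$.
A direct geometric encoding spends a coordinate on each element of a
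range, so it gives hardness at most linear in $d$.

We instead handle a block of $r$ elements with five coordinates. The
elements become the $r$ directions of a hypercube, and a subset of the
block becomes a path that uses those directions in increasing order.
Whether an edge lies on such a path is decided by one quadratic
inequality in two real numbers. A solution can now choose individual
edges instead of whole directions, but a token-swapping argument shows
that this gains nothing. The optimum is multiplied by exactly
$2^{r-1}$. A bounded region of $\R^d$ has room for an optimum of size
$2^{\Theta(d)}$, so we can use $\Theta(d)$ blocks with $r=\Theta(d)$.

\head{Trading Off Precision Against Explanation Size.}
A block of size $r$ needs $O(r)$ bits of precision. A tolerance $\delta$
in the radius therefore limits the construction to
$r=O(\log(1/\delta))$, and the algorithm improves by the corresponding
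amount.

\section{Definitions}\label{sec:defs}

\subsection{Basic Definitions}

Logarithms are to base $2$, and $[m]=\{1,\dots,m\}$. Let $X\subset\Q^d$
be a set of $n\ge2$ instances. A set $\cale\subseteq X$ is a
\emph{$\rho$-exemplar set} if every instance is within distance $\rho$
of a member of $\cale$. Let $N(X,\rho)$ be the minimum size of such a
set. Given a rational $\epsilon>0$, put $N^*=N(X,\epsilon)$ and
$S(x)=\{y\in X:\|x-y\|\le\epsilon\}$. We write $D^*$ for the least
possible maximum diameter in a partition of $X$ into $k$ clusters.

\head{Fractional Explanations.}
For weights $\omega:X\to\R_{\ge0}$, let
$\omega(Y)=\sum_{y\in Y}\omega(y)$. Define
\begin{equation}\label{eq:lp}
F^*=\min\{\omega(X):\ \omega(S(x))\ge1\text{ for all }x\in X\}.
\end{equation}
Then $1\le F^*\le N^*$. Our bounds are stated in terms of
\[
B(d,\delta)=d\cdot\min\{d,\log(1/\delta)\}\quad(0<\delta\le1/2),
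\qquad B(d,0)=d^2 .
\]

\subsection{Additional Definitions}

\head{Separated Sets.}
A set is \emph{$\rho$-separated} if its pairwise distances exceed
$\rho$. By comparing volumes, a $\rho$-separated subset of a ball of
radius $\rho'$ has at most $(1+2\rho'/\rho)^d$ points. A maximal
$\rho$-separated subset of a set $Y$ has a point within distance $\rho$
of each point of $Y$.

\head{Sampling and VC-Dimension.}
Balls in $\R^d$ have VC-dimension $d+1$. We use the following form of
the theorem of Haussler and Welzl \cite{HW}.

\begin{fact}[Blumer et al.\ \cite{BEHW}]\label{fact:net}
Consider a probability distribution on a finite set and a family of
subsets of VC-dimension at most $v$, where $v\ge1$. Let
$0<\eta,\theta<1$. With probability at least $1-\theta$, a sample of at
least
\[
\max\Bigl\{\frac4\eta\log\frac2\theta,\ \frac{8v}\eta\log\frac{13}\eta\Bigr\}
\]
independent draws meets every set in the family whose probability
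exceeds $\eta$.
\end{fact}

\head{Label Cover.}
An instance consists of a bipartite graph on $W=W_1\cup W_2$, a set
$\Sigma$ of labels, and a relation $\Gamma_e\subseteq\Sigma\times\Sigma$
for each edge $e$. A labeling $\sigma:W\to\Sigma$ satisfies
$e=(w_1,w_2)$ if $(\sigma(w_1),\sigma(w_2))\in\Gamma_e$. The PCP theorem
and parallel repetition give the following.

\begin{fact}[\cite{ALMSS,Raz,Feige}]\label{fact:lc}
There is an integer constant $\kappa\ge1$ with the following property.
Given a 3-CNF formula with $s\ge2$ clauses and an integer $b\ge1$, one
can construct in time $s^{O(b)}$ a Label Cover instance on a regular
graph, with $|W|\le s^{\kappa b}$ and $|\Sigma|\le2^{\kappa b}$. If the
formula is satisfiable, some labeling satisfies every edge. Otherwise,
every labeling satisfies at most a $2^{-b}$ fraction of the edges.
\end{fact}

The clause--variable game in \cite{Feige} has degrees $3$ and $5$ on
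its two sides. Taking three copies of each clause and five of each
variable before repetition makes it regular and preserves its value.
The ETH \cite{IP} implies that satisfiability of 3-CNF formulas with
$v$ variables cannot be decided in time $2^{o(v)}$.

\head{Block Instances of Hitting Set.}
Let $m,r$ be integers with $m\ge32$ and $\log m\le r\le m$. An
\emph{$(m,r)$-block instance} has ground set $W\times[m]\times[r]$,
where $W$ is the disjoint union of $W_1$ and $W_2$, and $|W|\le2^m$. It
has a nonempty family of nonempty ranges. Each range is contained in
$\{w_1,w_2\}\times[m]\times[r]$ for some $w_1\in W_1$ and $w_2\in W_2$.
The \emph{optimum} is the least size of a set that meets every range.

\subsection{Main Problem Formulations}

The following are the Euclidean versions of two problems from
\cite{Davidson}, with an added tolerance $\delta\in[0,1/2]$. The
original problems have $\delta=0$.

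\medskip\noindent
(a) \textbf{Minimum Set of Exemplars for a Cluster} (MSEC)

\smallskip\noindent
\underline{\textsf{Given:}}~ A set $X\subset\Q^d$ and a radius
$\epsilon$.

\smallskip\noindent
\underline{\textsf{Requirement:}}~ Find a small
$(1+\delta)\epsilon$-exemplar set $\cale$. The \emph{ratio} of the
solution is $|\cale|/N^*$, where $N^*$ still refers to radius
$\epsilon$.

\medskip\noindent
(b) \textbf{Simultaneous Construction of Clusters and Exemplars} (SCCE)

\smallskip\noindent
\underline{\textsf{Given:}}~ A set $X\subset\Q^d$, a radius $\epsilon$
and an integer $k\le n$.

\smallskip\noindent
\underline{\textsf{Requirement:}}~ Partition $X$ into at most $k$
clusters and choose a $(1+\delta)\epsilon$-exemplar set inside each
cluster. Both the maximum diameter and the total number of exemplars
should be small.

\medskip
The exemplars of an SCCE solution form an MSEC solution. Hence a lower
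bound for MSEC applies to the number of exemplars in SCCE, whatever the
number and diameter of the clusters.

\section{Algorithmic Results}\label{sec:results}

\subsection{The Complexity of Finding Exemplars in $d$ Dimensions}

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ with the following property. Let
$\delta=\delta(d)$ be a rational number, computable in time polynomial
in $d$, with $0\le\delta\le d^{-20}$. Suppose that an algorithm for MSEC
has ratio at most $c\,B(d,\delta)/\log d$ for all sufficiently large
$d$.
\begin{enumerate}
\item[(i)] If it runs in polynomial time, then every problem in \cnp{}
has a quasi-polynomial time algorithm.
\item[(ii)] If, for all sufficiently large $d$, it runs in time
$L^{2^{cd/\log d}}$ on inputs of length $L$, then the ETH is false.
\end{enumerate}
For a bounded-error randomized algorithm, the randomized versions of
these conclusions hold.
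\end{theorem}

We first reduce block instances to MSEC (Lemmas~\ref{lem:tokens}
to~\ref{lem:embed}), and then show that block instances are hard
(Lemma~\ref{lem:block}).

\head{Paths in the Hypercube.}
Let $E_r$ be the set of $r2^{r-1}$ edges of the cube $\{-1,1\}^r$. The
\emph{direction} of an edge is the coordinate in which its ends differ.
For vertices $x,y$, let $\dir(x,y)=\{i:x_i\ne y_i\}$. Let $P(x,y)$ be
the edge set of the path from $x$ to $y$ that changes these coordinates
in increasing order. Consider an edge $f$ of direction $i$ whose other
coordinates are $z_j$, $j\ne i$. Then
\begin{equation}\label{eq:path}
f\in P(x,y)\iff
y_j=z_j\ \text{for all }j<i,\quad
x_j=z_j\ \text{for all }j>i,\quad\text{and}\quad x_i\ne y_i .
\end{equation}

\begin{lemma}\label{lem:tokens}
For every $T\subseteq E_r$ there are vertices $x,y$ such that
$P(x,y)\cap T=\emptyset$ and $r-|\dir(x,y)|\le|T|/2^{r-1}$.
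\end{lemma}

\begin{proof}
Place a token on each vertex. In round $i=1,\dots,r$, swap the two
tokens on each edge of direction $i$ that is not in $T$. Each vertex
holds one token after each round. A token that starts at $x$ and ends
at $y$ has followed $P(x,y)$, has avoided $T$, and has stood still in
$r-|\dir(x,y)|$ rounds. Each edge of $T$ makes two tokens stand still
for one round. The average number of such rounds per token is therefore
$2|T|/2^r$, and some token is at or below the average.
\end{proof}

We encode the two ends of a path by the numbers
\[
U(x)=\sum_{j=1}^r x_j\,10^{-(r+1-j)},\qquad
V(y)=\sum_{j=1}^r y_j\,10^{-j}.
\]
The two encodings read the coordinates in opposite orders.

\begin{lemma}\label{lem:quad}
For every $f\in E_r$ there is a nonnegative quadratic polynomial
$Q_f(U,V)$ such that
\[
Q_f(U(x),V(y))\le\tfrac53\ \text{ if }f\in P(x,y),\qquad
Q_f(U(x),V(y))\ge\tfrac73\ \text{ otherwise.}
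\]
The absolute values of its coefficients sum to at most $4\cdot100^r$.
\end{lemma}

\begin{proof}
With $i$ and $z_j$ as in \eqref{eq:path}, put
\[
\alpha=10^{i}\Bigl(V-\sum_{j<i}z_j10^{-j}\Bigr),\qquad
\beta=10^{r+1-i}\Bigl(U-\sum_{j>i}z_j10^{-(r+1-j)}\Bigr),
\]
and let $Q_f=\alpha^2+\alpha\beta+\beta^2$. Note that
$Q_f\ge\frac34\max\{\alpha^2,\beta^2\}\ge0$. The absolute values of the
coefficients of $\alpha$ sum to at most $\frac{10}9\cdot10^r$, and the
same holds for $\beta$. This gives the bound on the coefficients of
$Q_f$.

Now set $U=U(x)$ and $V=V(y)$. If $y_j=z_j$ for all $j<i$, then
$|\alpha-y_i|<1/9$. Otherwise, the least $j<i$ with $y_j\ne z_j$ gives
$|\alpha|\ge10^{i-j}(2-2/9)>17$. In the same way, $|\beta-x_i|<1/9$ if
$x_j=z_j$ for all $j>i$, and $|\beta|>17$ otherwise. There are three
cases.

\smallskip\noindent
\underline{Case 1:} One of the first two conditions in \eqref{eq:path}
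fails. Then $Q_f>\frac34\cdot17^2>\frac73$.

\smallskip\noindent
\underline{Case 2:} Both hold and $x_i=y_i$. Then $\alpha$ and $\beta$
have the same sign, and $Q_f>3(8/9)^2>\frac73$.

\smallskip\noindent
\underline{Case 3:} Both hold and $x_i\ne y_i$. Then $\alpha$ and
$\beta$ have opposite signs, and
$Q_f\le\max\{\alpha^2,\beta^2\}<(10/9)^2<\frac53$.

\smallskip\noindent
By \eqref{eq:path}, $f\in P(x,y)$ exactly in Case~3.
\end{proof}

The next lemma is the central step. The dimension it uses does not
depend on $r$, although a range can have $2mr$ elements.

\begin{lemma}\label{lem:embed}
Given an $(m,r)$-block instance with optimum $h$, one can construct in
time $2^{O(mr)}$ a set $X\subset\Q^{80m}$ of $2^{\Theta(mr)}$ points with
the following properties.
\begin{enumerate}
\item[(i)] $N(X,\rho)=2^{r-1}h$ for every $\rho\in[1,\,1+2^{-20r}]$.
\item[(ii)] If every range has at least $t$ elements, then
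$F^*\le2^{r-1}|W|mr/t$ for $\epsilon=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Step 1: Replacing blocks by cubes.}
The new ground set is $G=W\times[m]\times E_r$. Consider a tuple $\psi$
consisting of $w_1\in W_1$, $w_2\in W_2$, and a pair $(x^{ij},y^{ij})$ of
cube vertices for every $i\in\{1,2\}$ and $j\in[m]$. Its \emph{shadow}
and its \emph{lifted range} are, respectively,
\[
\{(w_i,j,l): l\in\dir(x^{ij},y^{ij})\}
\quad\text{and}\quad
R_\psi=\{(w_i,j,f):f\in P(x^{ij},y^{ij})\},
\]
where $i$ and $j$ take all their values. The two sets have the same
size. Call $\psi$ a \emph{query} if its shadow contains a range of the
block instance. There are at most $2^{2m+4mr}$ queries. Let $h'$ be the
least size of a subset of $G$ that meets $R_\psi$ for every query
$\psi$. We claim that
\begin{equation}\label{eq:exact}
h'=2^{r-1}h .
\end{equation}

Take an optimal hitting set of the block instance. Replace each of its
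elements $(w,j,l)$ by the $2^{r-1}$ elements $(w,j,f)$ in which $f$ has
direction $l$. The result meets $R_\psi$ for every query, so
$h'\le2^{r-1}h$.

Conversely, let $T\subseteq G$ meet $R_\psi$ for every query. For each
pair $(w,j)$, apply Lemma~\ref{lem:tokens} to $\{f:(w,j,f)\in T\}$ and
obtain vertices $x_{wj},y_{wj}$. Let
\[
T_0=\{(w,j,l):l\notin\dir(x_{wj},y_{wj})\}.
\]
Summing the bounds from that lemma gives $|T_0|\le|T|/2^{r-1}$. Suppose
that $T_0$ misses a range contained in
$\{w_1,w_2\}\times[m]\times[r]$. Form $\psi$ from $w_1$, $w_2$ and the
pairs $(x_{w_ij},y_{w_ij})$. Its shadow contains that range, so $\psi$
is a query. However, $R_\psi$ avoids $T$, a contradiction. Thus $T_0$ is
a hitting set, and \eqref{eq:exact} follows.

\smallskip\noindent
\underline{Step 2: Expressing membership by inner products.}
Give the members of $W$ distinct names $\nu(w)\in\{-1,1\}^m$, and put
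$\ell=12m+1$. For a query $\psi$, the vector $\xi_\psi\in[-1,1]^\ell$
has the following entries: the constant $1$; the entries of $\nu(w_1)$
and $\nu(w_2)$; and, for each $(i,j)$, the five numbers
$U,V,U^2,UV,V^2$, where $U=U(x^{ij})$ and $V=V(y^{ij})$.

Let $p=(w,j,f)\in G$ with $w\in W_i$. There is a vector
$a_p\in\R^\ell$, independent of $\psi$, such that
\[
\langle a_p,\xi_\psi\rangle
=2-Q_f\bigl(U(x^{ij}),V(y^{ij})\bigr)
 -2\bigl(m-\langle\nu(w),\nu(w_i)\rangle\bigr).
\]
If $w\ne w_i$, this is at most $2-0-4=-2$. If $w=w_i$, the last term
vanishes. Lemma~\ref{lem:quad} therefore gives
\begin{equation}\label{eq:margin}
\langle a_p,\xi_\psi\rangle\ge\tfrac13\ \text{ if }p\in R_\psi,\qquad
\langle a_p,\xi_\psi\rangle\le-\tfrac13\ \text{ otherwise.}
\end{equation}
Since $m\le2^r$, we have $\|a_p\|\le2+4\cdot100^r+4m\le K$, where
$K=5\cdot100^r$.

\smallskip\noindent
\underline{Step 3: Placing the points.}
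Any instance may serve as an exemplar, including one that represents a
query. To make this useless, we create many distant copies of the
queries. Let $M=2^{3m}$, and note that $|G|\le2^m m^2\,2^{m-1}<M$.

We choose unit vectors $u_1,\dots,u_M\in\{\pm1/\sqrt{67m}\}^{67m}$ with
pairwise inner products at most $1/4$. By Hoeffding's inequality, each
chosen vector rules out at most an $e^{-67m/32}<1/M$ fraction of the
possible vectors. So they can be found one at a time in total time
$2^{O(m)}$.

Put $\eta=1/(6\ell K^2)$ and $\gamma=1/(6\ell K)^2$. Thus
$\eta^2K^2=\gamma$ and $\eta/(3\ell)=2\gamma$. For $p\in G$, a query
$\psi$ and $g\in[M]$, define
\[
c_p=(\eta a_p,\ 0,\ 0),\qquad
z_{\psi,g}=\Bigl(\frac{\xi_\psi}{2\ell},\
\sqrt{\frac14-\frac{\|\xi_\psi\|^2}{4\ell^2}},\
\frac{\sqrt3}{2}\,u_g\Bigr).
\]
These points have $79m+2\le80m$ coordinates, and we pad them with zeros.
We call the $c_p$ \emph{candidates}, and we call the points $z_{\psi,g}$
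with a fixed $g$ the $g$th \emph{copy}. Each $z_{\psi,g}$ is a unit
vector, so
\[
\|z_{\psi,g}-c_p\|^2
=1-\frac\eta\ell\langle a_p,\xi_\psi\rangle+\eta^2\|a_p\|^2 .
\]
By \eqref{eq:margin}, this is at most $1-\gamma$ if $p\in R_\psi$, and at
least $1+2\gamma$ otherwise. Two candidates are at distance at most
$2\eta K\le1/3$. Points in different copies have squared distance at
least $\frac34\cdot\frac32=\frac98\ge1+2\gamma$. Hence each of these
distances is either at most $1-\gamma/2$ or at least $1+\gamma/2$.

Round all coordinates to $O(m)$ bits so that each point moves by less
than $\gamma/8$, and let $X$ be the resulting set. If points coincide,
they are merged, which affects none of the arguments below. Since
$\ell\le13\cdot2^r$ and $r\ge5$, we have
$\gamma/4\ge2^{-20-16r}\ge2^{-20r}$. So, for every
$\rho\in[1,1+2^{-20r}]$:
\begin{enumerate}
\item[(a)] $c_p$ is within distance $\rho$ of $z_{\psi,g}$ if and only
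if $p\in R_\psi$;
\item[(b)] any two candidates are within distance $\rho$;
\item[(c)] points in different copies are at distance more than $\rho$.
\end{enumerate}

\smallskip\noindent
\underline{Step 4: Counting exemplars.}
An optimal hitting set for the lifted ranges is nonempty. By (a) and
(b), its candidates form a $\rho$-exemplar set, so
$N(X,\rho)\le h'\le|G|<M$. A minimum $\rho$-exemplar set therefore
contains no point of some copy. By (c), that copy is covered entirely by
candidates. By (a), these candidates give a hitting set for the lifted
ranges. Thus $N(X,\rho)=h'$, and (i) follows from \eqref{eq:exact}.

Under the hypothesis of (ii), every query has $|R_\psi|\ge t$. Giving
weight $1/t$ to $c_p$ for each $p\in G$ is then feasible for
\eqref{eq:lp}, by (a) and (b). The total weight is
$|G|/t=2^{r-1}|W|mr/t$.

The upper bounds on the size and the running time follow from the
number of queries. For the lower bound on the size, fix $w_1,w_2$ such
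that $\{w_1,w_2\}\times[m]\times[r]$ contains a range. Every tuple with
this pair and $y^{ij}=-x^{ij}$ for all $i,j$ is a query. These queries
have at least $2^{2m(r-1)}$ different lifted ranges, and by (a)
different lifted ranges give different points.
\end{proof}

\begin{lemma}\label{lem:block}
Let $m\ge32$ and $\log m\le r\le m$. Given a 3-CNF formula with $s\ge2$
clauses, where $5\kappa\log m\cdot\log s\le m$, one can construct an
$(m,r)$-block instance in time $2^{O(mr)}$ whose optimum $h$ satisfies
the following.
\begin{enumerate}
\item[(i)] If the formula is satisfiable, then $h\le5\kappa|W|\log m$.
\item[(ii)] Otherwise, $h>mr|W|/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=mr$ and identify $[m]\times[r]$ with $[q]$. Let
$b=\lceil\log(4(q+1)^2)\rceil$ and $t=\kappa b$. Since $q\le m^2$ and
$m\ge32$, we have $b\le5\log m$. Fact~\ref{fact:lc} gives a Label Cover
instance with $|W|\le2^m$ and $|\Sigma|\le2^t$.

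Call $A\subseteq[q]$ \emph{small} if $|A|\le q/2$. We first give each
label $\sigma$ a nonempty set $H_\sigma\subseteq[q]$ of size at most $t$
so that
\begin{equation}\label{eq:lists}
|\Lambda(A)|\le q+1\ \text{ for every small }A,\qquad\text{where }
\Lambda(A)=\{\sigma:H_\sigma\subseteq A\}.
\end{equation}
Choose the sets one at a time. Let
$\Phi=\sum_{A\text{ small}}2^{|\Lambda(A)|}$, counting only the labels
treated so far. Initially $\Phi\le2^q$. A set formed by $t$ independent
uniform draws from $[q]$ lies in a given small set with probability at
most $2^{-t}$. Hence some choice of the next set multiplies $\Phi$ by at
most $1+2^{-t}$, and we find it by trying all $q^t$ possibilities. At
the end, $\Phi\le e\,2^q<2^{q+2}$, which gives \eqref{eq:lists}. This
takes time $2^{O(q)}$ because $t=O(\log q)$.

Now consider an edge $e=(w_1,w_2)$ and small sets $A_1,A_2$. If
$\Lambda(A_1)\times\Lambda(A_2)$ contains no pair of $\Gamma_e$, we make
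\begin{equation}\label{eq:range}
\bigl(\{w_1\}\times([q]\setminus A_1)\bigr)\ \cup\
\bigl(\{w_2\}\times([q]\setminus A_2)\bigr)
\end{equation}
a range. These sets are nonempty, and $A_1=A_2=\emptyset$ always gives a
range. So we have a block instance.

To prove (i), let $\sigma(\cdot)$ be a labeling that satisfies all
edges, and let $T=\bigcup_w\{w\}\times H_{\sigma(w)}$. If $T$ missed the
range \eqref{eq:range}, then $\sigma(w_i)\in\Lambda(A_i)$ for $i=1,2$,
contrary to the definition of a range. Thus
$h\le t|W|\le5\kappa|W|\log m$.

To prove (ii), suppose that $T$ is a hitting set with $|T|\le q|W|/8$.
Put $T_w=\{l:(w,l)\in T\}$. The set $T_w$ is small for all but at most
$|W|/4$ vertices. As the graph is regular, at least half of the edges
$e=(w_1,w_2)$ have both $T_{w_1}$ and $T_{w_2}$ small. For such an edge,
$T$ misses the set \eqref{eq:range} with $A_i=T_{w_i}$, so that set is
not a range. Hence $\Lambda(T_{w_1})\times\Lambda(T_{w_2})$ contains a
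pair of $\Gamma_e$.

Label each $w$ independently by a uniform member of $\Lambda(T_w)$, or
arbitrarily if that set is empty. By \eqref{eq:lists}, the expected
fraction of satisfied edges is at least $1/(2(q+1)^2)>2^{-b}$. So the
formula is satisfiable.
\end{proof}

\head{Choice of Parameters.}
For $d\ge2560$ and $0\le\delta\le d^{-20}$, put
\begin{equation}\label{eq:param}
m=\lfloor d/80\rfloor,\qquad
r=\min\bigl\{m,\ \lfloor\tfrac1{20}\log(1/\delta)\rfloor\bigr\},
\end{equation}
with $r=m$ when $\delta=0$. Since $\lfloor\log d\rfloor\ge\log m$, these
values satisfy
\begin{equation}\label{eq:param2}
m\ge32,\qquad\log m\le r\le m,\qquad\delta\le2^{-20r},\qquad
mr\ge B(d,\delta)/160^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $c=1/(40\cdot160^2\kappa)$. Consider a formula with $v$ variables
and $s=O(v^3)$ distinct clauses, where $s$ is large. Let $m\ge32$ be the
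least integer with $m/\log m\ge5\kappa\log s$. Then
$m=O(\log s\log\log s)$ and $m/\log m\le6\kappa\log s$. Put $d=80m$ and
choose $r$ by \eqref{eq:param}. Apply Lemma~\ref{lem:block} and then
Lemma~\ref{lem:embed}, and run the given algorithm on $X$ with
$\epsilon=1$.

By \eqref{eq:param2}, the ratio of the algorithm is at most
$mr/(40\kappa\log m)$. If the formula is satisfiable, then
$N^*\le2^{r-1}\cdot5\kappa|W|\log m$, so the algorithm returns at most
$2^{r-1}mr|W|/8$ exemplars. If it is not, every $(1+\delta)$-exemplar
set is larger than this. Thus the output decides satisfiability.

The reduction is deterministic. Its running time and the length $L$ of
its output are $2^{O(m^2)}$, which is quasi-polynomial in $s$. This
proves (i). For (ii), we have $d/\log d\le480\kappa\log s$, so
$2^{cd/\log d}\le s^{1/4}$. The total time is then
$2^{O(m^2s^{1/4})}=2^{o(v)}$.
\end{proof}

\noindent
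\textbf{Remark:}
For $\delta=0$, the hard instances have $n=2^{\Theta(d^2)}$ points. So
ratio $\Omega(\log n/\log\log n)$ is already hard to attain in dimension
$\Theta(\sqrt{\log n})$, under the assumption of part~(i). In dimension
$o(\sqrt{\log n})$, the next algorithm has ratio $o(\log n)$.

\subsection{An Approximation Algorithm for SCCE}

\head{Overview of the algorithm.}
The algorithm samples exemplars from a solution of \eqref{eq:lp}, and
then turns unexplained instances into exemplars until none remain. It
uses only $d$ and the pairwise distances. The last step, which forms the
clusters, is due to Davidson et al.\ \cite{Davidson}.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm 1:} Exemplars by Sampling and Repair

\smallskip
\textbf{Input:} A set $X\subset\Q^d$, a radius $\epsilon$, an integer
$k$ and a rational $\delta\in[0,1/2]$.

\textbf{Output:} At most $k$ clusters and their exemplars.
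\begin{enumerate}
\item \textbf{Fractional Solution.} Find an optimal solution $\omega$ of
\eqref{eq:lp}. Put
\[
\lambda=\min\bigl\{500d^2,\ d\lceil\log(1+2/\delta)\rceil,\
\lceil\log n\rceil\bigr\},
\]
omitting the middle term if $\delta=0$.
\item \textbf{Sampling.} Let $\cale$ be the set of instances obtained in
$\lceil\lambda F^*\rceil$ independent draws from the distribution
$\omega/F^*$.
\item \textbf{Repair.} While some instance is farther than
$(1+\delta)\epsilon$ from every member of $\cale$, add one such instance
to $\cale$. If more than $2F^*$ instances were added, start again from
Step~2.
\item \textbf{Clustering.} Partition $X$ into $k$ parts by Gonzalez's
algorithm \cite{Gon}. Keep each exemplar in its part, and move every
other instance to the part of its nearest exemplar.
\end{enumerate}
\end{minipage}}
\medskip

\begin{theorem}\label{thm:alg}
For $0\le\delta\le1/2$, Algorithm~1 runs in expected polynomial time,
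and its output has the following properties.
\begin{enumerate}
\item[(i)] Every instance is within distance $(1+\delta)\epsilon$ of an
exemplar in its own cluster.
\item[(ii)] Every cluster has diameter at most
$2(D^*+(1+\delta)\epsilon)$.
\item[(iii)] The number of exemplars is at most
$(\lambda+3)F^*=O(\min\{B(d,\delta),\log n\})\,N^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (iii) follow from Steps 2 to 4 and $1\le F^*\le N^*$.
Gonzalez's parts have diameter at most $2D^*$. Two exemplars in the same
cluster come from the same part, so (i) and the triangle inequality give
(ii).

It remains to bound the number of restarts. Call an instance added in
Step~3 a \emph{repair}. We show that one pass makes at most $F^*$
repairs in expectation. By Markov's inequality, each pass then succeeds
with probability at least $1/2$.

Call an instance $x$ \emph{missed} if no draw lies in $S(x)$. This has
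probability at most $(1-1/F^*)^{\lambda F^*}\le2^{-\lambda}$. Every
repair is missed, and the repairs are $(1+\delta)\epsilon$-separated.
Also, any $\rho$-separated set $Z\subseteq X$ satisfies
\begin{equation}\label{eq:pack}
|Z|\le\sum_{z\in Z}\omega(S(z))\le(1+2\epsilon/\rho)^dF^*,
\end{equation}
because an instance lies in $S(z)$ for at most $(1+2\epsilon/\rho)^d$
points $z\in Z$. We consider the three possible values of $\lambda$.

\smallskip\noindent
\underline{Case 1:} $\lambda=\lceil\log n\rceil$. The expected number of
missed instances is at most $1\le F^*$.

\smallskip\noindent
\underline{Case 2:} $\lambda=d\lceil\log(1+2/\delta)\rceil$. Let $Z$ be a
maximal $\delta\epsilon$-separated subset of $X$. Each repair is within
$\delta\epsilon$ of some $z\in Z$. This $z$ is missed, since otherwise a
draw would be within $(1+\delta)\epsilon$ of the repair. Two repairs
cannot share the same $z$, as $2\delta\le1+\delta$. By \eqref{eq:pack},
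the expected number of repairs is at most $|Z|2^{-\lambda}\le F^*$.

\smallskip\noindent
\underline{Case 3:} $\lambda=500d^2$. Let $Z$ be a maximal
$\epsilon$-separated subset of $X$, so that $|Z|\le3^dF^*$. Fix
$z\in Z$. Let $X_z$ consist of the instances within $2\epsilon$ of $z$,
and put $\mu=\omega(X_z)\ge1$.

We claim that $\mu\le7^d$. Let $Z'$ be a maximal $\epsilon$-separated
subset of the instances within $3\epsilon$ of $z$, so that
$|Z'|\le7^d$. Set $\omega$ to zero on $X_z$ and then add weight $1$ at
each point of $Z'$. An instance within $3\epsilon$ of $z$ is covered by
$Z'$. Any other instance $x$ has $S(x)\cap X_z=\emptyset$. The new
weights are therefore feasible, and the optimality of $\omega$ gives
$\mu\le|Z'|$.

Say that $z$ \emph{fails} if some $x\in S(z)$ is missed. The number of
draws in $X_z$ is binomial with mean at least $\lambda\mu$. By the
Chernoff bound, it is at least $\lambda\mu/2=250d^2\mu$, except with
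probability at most $e^{-\lambda/8}\le9^{-d}/2$. Given which draws land
in $X_z$, those draws are independent with distribution $\omega/\mu$ on
$X_z$. For each $x\in S(z)$, the set $S(x)$ is contained in $X_z$ and
has probability at least $1/\mu$ under this distribution.

Apply Fact~\ref{fact:net} with $v=d+1$, $\eta=1/(2\mu)$ and
$\theta=9^{-d}/2$. The required number of draws is
\[
\max\bigl\{8\mu\log(4\cdot9^d),\ 16(d+1)\mu\log(26\mu)\bigr\}
\le250d^2\mu,
\]
since $\log(26\mu)\le\log(26\cdot7^d)\le7.6\,d$. Hence $z$ fails with
probability at most $9^{-d}$.

Every repair lies in $S(z)$ for some $z\in Z$ that fails, and each
$S(z)$ contains at most $3^d$ repairs. The expected number of repairs is
at most $3^dF^*\cdot9^{-d}\cdot3^d=F^*$.
\end{proof}

\noindent
\textbf{Remark:}
The greedy algorithm has no guarantee in terms of $d$ alone. In the
plane, let $\epsilon=1$ and take centers $c_i=(0,i/(2t))$ for $i\in[t]$.
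Put $2^i$ instances on each of two very short horizontal segments that
start at $(\pm1,i/(2t))$ and point toward $c_i$. Three exemplars
suffice: one on each side and one center. When the segments
$1,\dots,i$ remain, $c_i$ covers at least $2^{i+1}$ new instances, while
an instance on either side covers at most $2^{i+1}-1$. The greedy
algorithm therefore selects all $t=\Theta(\log n)$ centers.

\head{Running time of Algorithm 1:}
Computing the distances takes $O(n^2d)$ arithmetic operations. Step~1
solves one linear program with $n$ variables and $n$ covering
constraints. Steps 2 and 3 take polynomial time and are executed at most
twice in expectation. Step~4 takes $O(n^2)$ operations once the
distances are known.

\subsection{A Matching Integrality Gap}

The next result needs no complexity assumption. It shows that no
rounding of \eqref{eq:lp} has a better dependence on $d$ and $\delta$,
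up to a constant factor, in the stated range.

\begin{theorem}\label{thm:gap}
For every $d\ge2560$ and $0\le\delta\le d^{-20}$, there is a set
$X\subset\Q^d$ such that, with $\epsilon=1$,
\[
N(X,1+\delta)\ \ge\ \frac{B(d,\delta)}{2\cdot160^2}\,F^* .
\]
\end{theorem}

\begin{proof}
Choose $m$ and $r$ by \eqref{eq:param}, and let $|W_1|=|W_2|=1$. The
ground set has $2mr$ elements. Make every subset of size $mr$ a range,
so that $h=mr+1$. Apply Lemma~\ref{lem:embed} with $t=mr$ and pad the
points with zeros to dimension $d$. Then $N(X,1+\delta)>2^{r-1}mr$ and
$F^*\le2^r$. The claim follows from \eqref{eq:param2}.
\end{proof}

\section{Related Work}\label{sec:related}

\head{Exemplars and Domination.}
The model and the greedy guarantee are from \cite{Davidson}. Marathe et
al.\ \cite{Marathe} showed that a maximal independent set is a
$5$-approximate dominating set in a unit disk graph. In $\R^d$, their
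argument gives a ratio exponential in $d$. The shifting schemes
\cite{HM,Hunt} search exhaustively inside grid cubes of side
$O(d\epsilon)$ and take time $n^{2^{O(d\log d)}}$ for a fixed accuracy.
C\'aceres, Kisfaludi-Bak and Odak \cite{CKO} study the optimality of
shifting as the accuracy improves in a fixed dimension.
Theorem~\ref{thm:hard} concerns growing dimension and ratios that grow
with it.

\head{Comparison to Sampling Methods.}
Br\"onnimann and Goodrich \cite{BG} obtain ratio $O(v\log(vN^*))$ for set
systems of VC-dimension $v$, and Even, Rawitz and Shahar \cite{ERS} give
the linear programming form of their method. Applying it inside shifted
grid cubes would give $O(d^2\log d)$ for our problem. Algorithm~1 is a
local version of the same method that avoids the grid. Case~2 of its
analysis follows the random covering argument that goes back to Rogers
\cite{Rogers}.

\head{Comparison to Lower Bounds for Nets.}
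Pach and Tardos \cite{PT} used rectangles defined by prefixes and
suffixes of digit strings to show that the logarithm in
Fact~\ref{fact:net} is needed for halfspaces in bounded dimension.
Kupavskii, Mustafa and Pach \cite{KMP} combined copies of that example
to obtain the factor $d$ as well. Our encoding of paths is modeled on
these rectangles, and Theorem~\ref{thm:gap} is essentially the
counterpart of their bounds for unit ball graphs. Those results concern
the existence of small nets. Lemma~\ref{lem:embed} instead preserves the
optimum of an arbitrary block instance, which is what gives
computational hardness. The token argument in Lemma~\ref{lem:tokens} is
adapted from a proof, attributed to Friedgut \cite{Winkler}, of the
theorem of Graham and Kleitman \cite{GK} on increasing trails.

\head{Comparison to Other Hardness Results.}
Lemma~\ref{lem:block} uses the standard decoding of short lists of
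labels, as in the hardness of hypergraph vertex cover \cite{DGKR}. Saket
and Sviridenko \cite{SS} proved nearly linear hardness in terms of the
frequency for set cover with logarithmic frequency. We give a separate
proof because we need the block structure. Chan and Grant \cite{CG}
proved APX-hardness for many geometric covering problems in low
dimension, and Bhore, Chan and Manurangsi \cite{BCM} give hardness
results for geometric maximum coverage. We are not aware of earlier
published work that gives a lower bound superlinear in $d$ for
domination in unit ball graphs.

\section{Future Work and Conclusions}\label{sec:concl}

For Euclidean data, a randomized polynomial time algorithm can explain a
clustering with $O(d^2)$ times the minimum number of exemplars. Unless
\cnp{} has randomized quasi-polynomial time algorithms, the exponent $2$
cannot be lowered. Under the ETH, a substantially better ratio requires
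time that is nearly doubly exponential in $d$, as the existing
approximation schemes already use.

A factor of $O(\log d)$ remains between the algorithm and the hardness
result. It arises only in Lemma~\ref{lem:block}, since
Lemma~\ref{lem:embed} is exact. Hardness $\Omega(mr)$ for block
instances would close it. Our lower bounds also leave out tolerances
larger than $d^{-20}$. Finally, the guarantees are worst-case and the
constants are not optimized. Whether sampling and repair gives shorter
explanations than the greedy algorithm on real embeddings is a question
for experiments.

\begin{thebibliography}{99}\small

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy.
Proof verification and the hardness of approximation problems.
\emph{J. ACM} 45 (1998).

\bibitem{BCM} S. Bhore, T. M. Chan, P. Manurangsi. Approximation
algorithms for geometric maximum coverage. arXiv:2607.29160 (2026).

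\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36
(1989).

\bibitem{BG} H. Br\"onnimann, M. T. Goodrich. Almost optimal set covers
in finite VC-dimension. \emph{Discrete Comput. Geom.} 14 (1995).

\bibitem{CKO} M. C\'aceres, S. Kisfaludi-Bak, S. Odak. Shifting is
optimal under Gap-ETH: a lower bound framework for geometric
approximation schemes. arXiv:2607.06069 (2026).

\bibitem{CG} T. M. Chan, E. Grant. Exact algorithms and APX-hardness
results for geometric packing and covering problems. \emph{Comput.
Geom.} 47 (2014).

\bibitem{Davidson} I. Davidson, M. Livanos, A. Gourru, P. Walker,
J. Velcin, S. S. Ravi. Explainable clustering via exemplars: complexity
and efficient approximation algorithms. arXiv:2209.09670 (2022).

\bibitem{DGKR} I. Dinur, V. Guruswami, S. Khot, O. Regev. A new
multilayered PCP and the hardness of hypergraph vertex cover.
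\emph{SIAM J. Comput.} 34 (2005).

\bibitem{ERS} G. Even, D. Rawitz, S. Shahar. Hitting sets when the
VC-dimension is small. \emph{Inform. Process. Lett.} 95 (2005).

\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set
cover. \emph{J. ACM} 45 (1998).

\bibitem{Gon} T. F. Gonzalez. Clustering to minimize the maximum
intercluster distance. \emph{Theoret. Comput. Sci.} 38 (1985).

\bibitem{GK} R. L. Graham, D. J. Kleitman. Increasing paths in edge
ordered graphs. \emph{Period. Math. Hungar.} 3 (1973).

\bibitem{HW} D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range
queries. \emph{Discrete Comput. Geom.} 2 (1987).

\bibitem{HM} D. S. Hochbaum, W. Maass. Approximation schemes for
covering and packing problems in image processing and VLSI.
\emph{J. ACM} 32 (1985).

\bibitem{Hunt} H. B. Hunt III, M. V. Marathe, V. Radhakrishnan,
S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns. NC-approximation schemes
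for NP- and PSPACE-hard problems for geometric graphs.
\emph{J. Algorithms} 26 (1998).

\bibitem{IP} R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT.
\emph{J. Comput. System Sci.} 62 (2001).

\bibitem{KMP} A. Kupavskii, N. H. Mustafa, J. Pach. New lower bounds for
$\varepsilon$-nets. \emph{Proc. SoCG} (2016).

\bibitem{Marathe} M. V. Marathe, H. Breu, H. B. Hunt III, S. S. Ravi,
D. J. Rosenkrantz. Simple heuristics for unit disk graphs.
\emph{Networks} 25 (1995).

\bibitem{PT} J. Pach, G. Tardos. Tight lower bounds for the size of
epsilon-nets. \emph{J. Amer. Math. Soc.} 26 (2013).

\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J.
Comput.} 27 (1998).

\bibitem{Rogers} C. A. Rogers. A note on coverings. \emph{Mathematika} 4
(1957).

\bibitem{SS} R. Saket, M. Sviridenko. New and improved bounds for the
minimum set cover problem. \emph{Proc. APPROX} (2012).

\bibitem{Winkler} P. Winkler. Puzzled: solutions and sources.
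\emph{Commun. ACM} 51(9) (2008).

\end{thebibliography}

\end{document}
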